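# Tracking Malicious Regions When Each Sender Counts Once

Claude

*Autonomous unpublished manuscript*

## Abstract

When every misclassified message is a mistake, a small-space online learner can nearly match the best $k$-leaf pruning of the IP address tree. We ask what happens when the loss is instead the number of distinct *senders* that are ever misclassified. We consider expected loss on sequences fixed in advance, with space sublinear in the number of senders, and allow sublinear additive terms. Against a fixed tree, the optimal ratio is exactly $\rho^*\approx1.9008$. Against a tree that may change a bounded number of times, the optimal ratio is at most $2$, and it tends to $2$ as that bound grows. Our algorithms use space nearly linear in $k$ and in the number of changes, and polynomial in the address length and the inverse accuracy. The lower bounds hold even against trees with one leaf. Both constants come from online vertex cover, whose vertex-arrival and edge-arrival versions correspond to fixed and changing trees.

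## 1 Introduction

A filter on IP prefixes is often judged by how many legitimate hosts it has cut off and how many malicious hosts have got through. Mistake bounds count messages, which is a different quantity. In this paper we study how well a learner can track malicious regions when each sender is counted once and the learner cannot afford to remember the senders. We show that it can no longer match the best tree, and we find the factor that it must lose.

### 1.1 Background

Helmbold and Schapire [6] showed how to predict nearly as well as the best pruning of a decision tree. Venkataraman, Blum, Song, Sen and Spatscheck [16] brought this problem to the IP address space, where the tree is too large to store and the target changes. Their algorithm, TrackIPTree, keeps $O(k\epsilon^{-2}\log(k/\epsilon))$ leaves. With high probability it makes at most $1+3\epsilon$ times the mistakes of any adaptive $k$-leaf tree, plus additive terms that depend on the tree's size and changes.

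The two ways of counting can disagree completely. Suppose that one spammer sends more mail than $n$ legitimate hosts together. The one-leaf tree with the fewest mistakes blocks everybody and misclassifies $n$ senders, while the other one-leaf tree misclassifies one.

With linear space the distinction is harmless, provided that each address keeps its label. The learner answers repeated addresses from a table and runs TrackIPTree on first appearances, which gives a ratio arbitrarily close to $1$. In small space it cannot tell most old senders from new ones. Whenever it changes the label of a prefix, it risks misclassifying the senders that it has so far handled correctly, and later accuracy does not undo this loss.

### 1.2 Contributions

Let $d$ be the address length and $n$ the number of senders. For sequences fixed in advance we prove the following bounds on expected loss.

| Benchmark | Ratio | Additive term | Space (words) |
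|---|---|---|---|
| One $k$-leaf tree | $\rho^*+\epsilon$ | $O(kd^2/\epsilon^3)$ | $O(kd^3/\epsilon^5)$ |
| $Q$ successive $k$-leaf trees | $2+\epsilon$ | $O(kQ/\epsilon)$ | $O(kQd/\epsilon^2)$ |

Both constants are optimal. Ratio $\rho^*-\delta$ against a fixed tree requires $\Omega(n)$ bits. So does ratio $2-\delta$, once $Q$ exceeds a constant depending on $\delta$. These lower bounds hold for every $k\ge1$ and allow an additive term of $o(n)$. To our knowledge this loss has not been studied under a space constraint, and no sublinear-space algorithm was known to achieve a constant ratio for it.

The constants are known from online vertex cover. Wang and Wong [17] obtained $\rho^*$ under vertex arrivals, and Lu [8] proved it optimal. Tang and Zhang [14] proved that $2$ is optimal under edge arrivals. Our contribution is to show that these problems govern small-space learning. Every sublinear-space learner yields an online fractional cover. Conversely, a cover maintained on a small, adaptively chosen sample can control the loss on all senders, although the learner must predict before it sees the label and does not know the benchmark's leaves.

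## 2 Definitions and Preliminaries

An address is a string in $\{0,1\}^d$. Following [16], an *IPtree* is a pruning of the binary tree of prefixes in which each leaf is labeled *legitimate* or *spam*. It gives each address the label of the leaf that contains it.

The input is a finite sequence of messages, fixed independently of the learner's randomness. For each message the learner sees an address, predicts, and then sees the label. A *sender* is an (address, label) pair, so a host that becomes infected counts as a new sender. There are at most $N=2^{d+1}$ senders. The *loss* of a predictor is the number of senders that it misclassifies at least once.

A *$(k,Q)$-tree* divides the sequence into at most $Q$ intervals and uses one IPtree with at most $k$ leaves on each. An adaptive IPtree of [16] with $\Delta$ label changes and $R$ reconfigurations is a $(k,1+\Delta+R)$-tree, since splitting a leaf without relabeling changes no prediction. Let $M_{k,Q}$ be the least loss of a $(k,Q)$-tree, and let $M_k=M_{k,1}$.

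Space is the memory kept between messages, and a word has $O(d+\log(kQ/\epsilon))$ bits. Our upper bounds count all stored randomness. Our lower bounds give the learner a clock and an unlimited random string for free.

We use the allocation functions of Wang and Wong [17], reparametrized. For $a>0$ and $y\in[0,1]$, let
$$g_a(y)=(y+a)^{\frac{1+a}{1+2a}}(1+a-y)^{\frac{a}{1+2a}},\qquad \mu_a=g_a'.$$
Multiplication and logarithmic differentiation give
$$g_a(y)g_a(1-y)=y(1-y)+a(1+a),\qquad \mu_a(y)\,g_a(1-y)=1-y. \tag{1}$$
It follows that
$$\mu_a(y)\mu_a(1-y)<1,\qquad \mu_a'(y)=\frac{\mu_a(y)\mu_a(1-y)-1}{g_a(1-y)}<0. \tag{2}$$
Thus $g_a$ is increasing and concave. Define
$$\rho^*=1+\min_{a>0}g_a(1)\approx1.9008.$$
The minimum is attained at $a\approx0.0998$. In Section 3, $g$ and $\mu$ refer to this minimizer.

## 3 Algorithms and Analysis

We give two algorithms, *FlipIPTree* for changing benchmarks and *LevelIPTree* for fixed ones. Both predict with an IPtree, and both update it only when a sender joins a small sample. Three questions arise: (1) Which senders should be remembered? (2) How should a leaf choose its label? (3) When should the tree grow? We treat them in turn.

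### 3.1 Subproblems of *FlipIPTree* and *LevelIPTree*

**Remembering Senders.** We combine hash-based distinct sampling [5] with inverse-probability weights fixed at admission [3, 15]. Each sender $u$ has a hash value $h(u)$, uniform in $[0,1)$. For now these values are independent.

The sampler has an integer parameter $s$. When it holds $\sigma$ senders, it is in *epoch* $i=\lfloor\sigma/s\rfloor$. After seeing a label, the learner may *offer* the current sender $u$. If $u$ is not yet stored and $h(u)<2^{-i}$, it is stored permanently with weight $w_u=2^i$. Senders that are never stored have weight $0$. The rate never increases, so only the first offer of a sender matters.

**Deciding Labels by Flipping.** FlipIPTree offers a sender whenever it misclassifies it. If the sender is newly stored, the label of its leaf is flipped. The senders stored at a leaf therefore alternate in label and can be paired off, as in the greedy algorithm for vertex cover.

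**Deciding Labels by Water-Filling.** LevelIPTree keeps a number $p_v\in[0,1]$ at each leaf $v$, starting with $1/2$ at the root. It draws one threshold $\zeta$ uniformly from $(\epsilon,1-\epsilon)$, and predicts spam when $p_v>\zeta$. This rounding is due to Buchbinder, as reported in [17].

Let $v$ be the leaf containing $u$ just before message $t$. The *exposure* $e_t(u)$ is $p_v$ if $u$ is legitimate, and $1-p_v$ otherwise. The sender of message $t$ is offered if its exposure exceeds $\epsilon$. Each stored sender has a *level* $y_u$, maintained by the rule of [17]. When $u$ is newly stored at leaf $v$, the algorithm does the following.

1. Let $\Gamma$ be the set of all stored senders that have an address in $v$ and the label opposite to that of $u$.
2. Find the largest $y\in[0,1]$ such that
$$\sum_{u'\in\Gamma}w_{u'}(y-y_{u'})^+\le w_u\,g(1-y). \tag{3}$$
3. Raise every level in $\Gamma$ that is below $y$ to $y$, and set $y_u=1-y$.
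4. Set $p_v=y$ if $u$ is spam, and $p_v=1-y$ otherwise.

These updates do not depend on $\zeta$.

**Building the Tree.** We adapt the splitting rule of [16]. Both algorithms start from the root alone. A leaf is split once $K>2$ senders have been stored at it. Its children inherit its label or its value $p_v$, and their counts start at zero. A leaf of depth $d$ contains at most two senders, so it is never split.

FlipIPTree also flushes, as in [16]. After every $kK^2$ stored senders it resets its tree to a fresh root, but keeps the sample. LevelIPTree never flushes.

### 3.2 Analysis

**Theorem 3.1.** *Given $k,Q\ge1$ and $0<\epsilon\le1$, FlipIPTree can be run in $O(kQd/\epsilon^2)$ words so that, on every sequence fixed in advance,*
$$\mathbb E[\mathrm{loss}]\le(2+\epsilon)M_{k,Q}+O(kQ/\epsilon).$$

**Theorem 3.2.** *Given $k\ge1$ and $0<\epsilon\le1$, LevelIPTree can be run in $O(kd^3/\epsilon^5)$ words so that, on every sequence fixed in advance,*
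$$\mathbb E[\mathrm{loss}]\le(\rho^*+\epsilon)M_k+O(kd^2/\epsilon^3).$$

We begin with the sampler. Write $w(C)=\sum_{u\in C}w_u$. At the end of the run, let $\sigma$ be the number of stored senders, $\hat n$ their total weight, and $W=2^{\lfloor\sigma/s\rfloor}$. Every weight is at most $W$. Put $I=2d+3$.

**Lemma 3.3.** *The following hold for either algorithm.*

*(a) For every fixed set $C$ of senders, $\mathbb E\,w(C)$ is the expected number of members of $C$ that are offered.*

*(b) Always $W\le1+\hat n/s$. With probability at least $1-1/N$ we have $\sigma<sI$, and in that case $\sigma W\le2I\hat n$.*

*(c) Capping the sample at $sI$ senders and using a $33sI$-wise independent hash with $I$-bit values changes the expected loss by $O(1)$.*

*Proof.* (a) The value $h(u)$ is not read before the first offer of $u$. Conditional on the history up to that offer, $w_u$ has mean $1$.

(b) If the final epoch is $i$, then $\hat n\ge s(2^i-1)$, which is the first claim. Since $\mathbb E\hat n\le N$ and $2^I-1\ge N^2$, Markov's inequality gives $\Pr[\sigma\ge sI]\le1/N$. If $i=0$, then $\sigma W=\hat n$. If $1\le i<I$, then $W\le2\hat n/s$ and $\sigma<sI$.

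(c) We use truncated inclusion–exclusion, as in [4]. The final sample $X$ determines the run, apart from $\zeta$. In particular, it determines the set $X'$ of rejected senders and the rate $q_u$ at each first offer. The sample equals $X$ exactly when $h(u)<q_u$ on $X$ and $h(u)\ge q_u$ on $X'$.

Let $R=\sum_{u\in X\cup X'}q_u$, and call $X$ *typical* if $|X|<sI$ and $R\le4sI$. Under full independence $\mathbb E[e^{R/2}2^{-\sigma}]\le1$, because $e^{q/2}(1-q/2)\le1$ at each first offer. Together with (b), this shows that $X$ is typical with probability at least $1-2/N$.

Rejected senders have $q_u\le1/2$. Under full independence, a typical $X$ therefore has probability at least $e^{-8sI}\prod_{u\in X}q_u$. Apply the Bonferroni inequalities to $X'$ at order $r=32sI$. The probabilities of $X$ under the two hashes differ by at most
$$\frac{R^r}{r!}\prod_{u\in X}q_u\le e^{-32sI}\prod_{u\in X}q_u.$$
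This is a relative error of at most $1/N$. The two runs are thus within total variation distance $3/N$, and the loss is at most $N$. ∎

By (c), we may analyze the uncapped algorithms with independent hash values. In the implementation the hash is a random polynomial over $\mathrm{GF}(2^I)$. The hash, the sample and the tree then occupy $O(sI)$ words.

*Proof of Theorem 3.1.* Set $K=\lceil18/\epsilon\rceil$, $F=kK^2$ and $s=QF$. Each period between flushes then lies within one epoch. Fix an optimal $(k,Q)$-tree, and let $C$ be the set of senders that it misclassifies. Cut time into segments at the flushes and at the changes of this benchmark.

Within a segment the benchmark is a single tree $T$, and the learner uses at most $1+2kK$ nodes. At most $k-1$ of them are internal nodes of $T$, and each of those stores at most $K$ senders. On any other node $T$ is constant, while the senders stored there alternate in label. If $c$ senders are stored there during the segment, at least $(c-1)/2$ of them belong to $C$. So the number of senders stored in the segment is at most twice the number of them in $C$, plus $3kK$.

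Multiply this inequality by the weight used in the segment, and sum over segments. The weights of the complete periods, taken once each, sum to at most $\hat n/F$. The last period and the benchmark's cuts add at most $QW\le Q+\hat n/F$. Hence
$$\hat n\le2w(C)+6\hat n/K+3kKQ.$$
The offered senders are exactly the misclassified ones. Lemma 3.3(a) gives $\mathbb E\hat n=\mathbb E[\mathrm{loss}]$ and $\mathbb E\,w(C)\le M_{k,Q}$. Finally, $2/(1-6/K)\le2+\epsilon$. ∎

We turn to LevelIPTree. The next lemma applies the charging argument of [17] to the sample.

**Lemma 3.4.** *(a) At all times after a sender is stored, its level is at least its exposure.*

*(b) If $C$ is the set of senders misclassified by a fixed $k$-leaf tree $T$, then*
$$\sum_u w_uy_u\le\rho^*\big(w(C)+kKW\big).$$

*Proof.* (a) We use induction. Suppose that a spam sender $u$ is stored at $v$; the other case is symmetric. All levels in $\Gamma$ are at least $p_v$, so $y\ge p_v$. After the update, the members of $\Gamma$ have exposure $y$ and level at least $y$. The exposures of older spam senders do not rise, and $u$ has level and exposure $1-y$. Splitting changes no exposure.

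(b) Let $C'$ consist of the stored senders that belong to $C$ or were stored at an internal node of $T$. Then $w(C')\le w(C)+kKW$. Consider
$$\Phi=\sum_{u\in C'}w_u\big(y_u+g(y_u)\big)\le\rho^*w(C').$$
When $u$ is stored, the weighted sum of levels grows by $D+w_u(1-y)$, where $D$ is the left side of (3). It suffices to show that $\Phi$ grows by at least as much.

If $u\in C'$, its new term is $w_u(1-y)+w_ug(1-y)$, which is enough by (3). Otherwise $T$ is constant on $v$ and correct on $u$, so $\Gamma\subseteq C'$. By concavity, $\Phi$ grows by at least $D+\mu(y)D$. If $y=1$, we are done. If $y<1$, then (3) is tight, and (1) gives $\mu(y)D=w_u(1-y)$. ∎

It remains to pass from the sample to all senders. There are two difficulties: the exposures depend on the entire sample, and a sender is classified before its level is set. Both are resolved by the fact that the senders whose exposure ever exceeds a given value form a union of a few simple sets.

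For an offered sender $u$, let $t_u$ be the time of its first offer. Summing over offered senders, define
$$\bar y_u=\max_{t\ge t_u}e_t(u),\qquad Y=\sum_u\bar y_u,\qquad Z=\sum_uw_u\bar y_u.$$
Let $\nu$ be the number of nodes in the final tree, and let $\lambda=\ln(2N^4I)=O(d)$.

**Lemma 3.5.** *We always have*
$$\mathbb E_\zeta[\mathrm{loss}]\le\frac{Y}{1-2\epsilon},\qquad Z\le\sum_uw_uy_u+2\nu W.$$
*With probability at least $1-2/N$, we also have $\sigma<sI$ and*
$$(1-\epsilon)Y\le Z+2\nu W\lambda/\epsilon.$$

*Proof.* A legitimate sender is misclassified at time $t$ only if $e_t(u)>\zeta>\epsilon$. Then $t\ge t_u$, so $\zeta<\bar y_u$. This has probability at most $\bar y_u/(1-2\epsilon)$. The same argument with $1-\zeta$ applies to spam senders, and the first bound follows.

Rank the offered senders by $t_u$. A *box* is specified by a prefix, a label and an interval of ranks. It consists of the offered senders that match all three.

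Fix $r\in[0,1)$ and a label. For each node $v$, let $\tau_v$ be the last time at which $v$ is a leaf and gives this label exposure above $r$. Set $\tau_v=0$ if there is no such time. A sender with this label has $\bar y_u>r$ exactly when $t_u\le\tau_v$ for some node $v$ containing it. Assign it to the highest such node. The senders assigned to $v$ are those in $v$ with
$$\max_{v'\text{ a proper ancestor of }v}\tau_{v'}<t_u\le\tau_v,$$
so they form a box. Taking both labels, $\{u:\bar y_u>r\}$ is a disjoint union of at most $2\nu$ boxes.

In the box of $v$, every stored sender with $t_u<\tau_v$ has final level above $r$, by Lemma 3.4(a). At most one sender has $t_u=\tau_v$. Therefore
$$w(\{u:\bar y_u>r\})\le w(\{u:y_u>r\})+2\nu W.$$
Integrating over $r$ gives the second bound.

For the last bound, fix one of the at most $2N^3$ box specifications and an epoch $i<I$. Put $\theta=\epsilon2^{-i}$. Membership in the box is determined before the sender's hash is read. For a member first offered in an epoch at most $i$,
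$$\mathbb E[e^{-\theta w_u}\mid\text{past}]\le1-\theta+\theta^22^i/2\le e^{-\theta(1-\epsilon)}.$$
Hence $\exp\big(\theta\sum_u(1-\epsilon-w_u)\big)$, with the sum over these members, has expectation at most $1$. Except with probability $e^{-\lambda}$, the sum is at most $2^i\lambda/\epsilon$.

Take a union bound over specifications and epochs, and use Lemma 3.3(b). With probability at least $1-2/N$, the final epoch is below $I$ and every box $B$ satisfies
$$(1-\epsilon)|B|\le w(B)+W\lambda/\epsilon.$$
Sum this over the boxes that make up $\{u:\bar y_u>r\}$, and integrate over $r$. ∎

*Proof of Theorem 3.2.* It suffices to obtain ratio $\rho^*+O(\epsilon)$ when $\epsilon\le1/32$ is a power of $1/2$. Set $K=\lceil\lambda I/\epsilon^3\rceil$ and $s=kK/\epsilon^2$. Let $C$ be the set of senders misclassified by an optimal $k$-leaf tree.

Every offered sender has $\bar y_u>\epsilon$, so $\hat n\le Z/\epsilon$. Also $\nu\le1+2\sigma/K$. On the event of Lemma 3.5, Lemma 3.3(b) gives
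$$kKW\le kK+\epsilon Z,\qquad \frac{\nu W\lambda}{\epsilon}\le KW+\frac{4I\lambda Z}{\epsilon^2K}\le kK+5\epsilon Z.$$
Substituting into Lemmas 3.4(b) and 3.5, we obtain
$$Z\le\rho^*w(C)+4kK+12\epsilon Z,\qquad(1-\epsilon)Y\le(1+10\epsilon)Z+2kK.$$
On this event, therefore,
$$\mathbb E_\zeta[\mathrm{loss}]\le(\rho^*+O(\epsilon))\,w(C)+O(kK).$$
The complementary event contributes at most $2$ to the expected loss, and $\mathbb E\,w(C)\le M_k$.

It remains to bound the precision. Let $G$ be the least power of two that is at least $(s2^I)^2$. In (3), take the largest feasible multiple of $1/G$, and draw $\zeta$ from the midpoints of this grid. Only the tight case in Lemma 3.4(b) is affected. Since $\mu<2$, the slack in (3) when $y<1$ is at most $3\hat n/G$. This adds $O(\hat n^2/G)$ to the bound of that lemma, which is $O(1)$ when $\sigma<sI$. Every stored number now fits in a word, and the space is $O(sI)=O(kd^3/\epsilon^5)$ words. ∎

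## 4 Lower Bounds

We now show that neither ratio can be improved in sublinear space. Call a sequence *$n$-admissible* if it uses at most $n$ addresses and each address keeps one label.

**Theorem 4.1.** *For every $\delta\in(0,1)$ there is an integer $c$ with the following property. If $c\le n\le2^d$, then for every randomized learner with at most $n/c$ bits:*

*(a) on some $n$-admissible sequence, $\mathbb E[\mathrm{loss}]\ge(\rho^*-\delta)M_1+n/c$;*

*(b) on some $n$-admissible sequence, $\mathbb E[\mathrm{loss}]\ge(2-\delta)M_{1,c}+n/c$.*

Since $M_{k,Q}$ is nonincreasing in $k$ and $Q$, both bounds hold for every $k$, and (b) holds for every $Q\ge c$.

### 4.1 Two Facts about Online Covers

An *online fractional cover* receives the edges of a graph in sequence. It maintains nondecreasing levels $y_i\in[0,1]$ with $y_i+y_j\ge1$ on every edge received. Its *cost* is $\sum_iy_i$. We use the following result without proof.

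**Theorem 4.2** (Tang and Zhang [14]). *If $\rho<2$, no online fractional cover under edge arrivals has cost at most $\rho$ times the minimum vertex cover on every bipartite graph.*

Lu [8] proved the corresponding bound $\rho^*$ for vertex arrivals in bipartite graphs, using an adversary guided by the functions of Wang and Wong. Our reduction needs *complete* bipartite graphs with known sides. We include a proof of that form, which uses the same functions, and claim no priority for it.

**Proposition 4.3.** *Let vertices arrive one at a time, each marked legitimate or spam and joined to all earlier vertices of the other kind. Let $L$ and $S$ count the two kinds. If $\rho<\rho^*$, no online fractional cover has cost at most $\rho\min(L,S)$ after every arrival.*

*Proof.* Suppose that such a cover exists. Put $\beta=\rho-1$ and $\eta=(\rho^*-\rho)/2$. Let $H_L$ and $H_S$ be its total levels on the two sides. At all times,
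$$H_S\le\beta L,\qquad H_L\le\beta S. \tag{4}$$
To see the first inequality, append spam vertices forever. The cost stays bounded, so the smallest spam level tends to $0$ and every legitimate level tends to $1$. Hence $L+H_S\le\rho L$. The second inequality is symmetric.

*The potential.* The adversary begins with $L_0$ legitimate vertices, where $L_0$ is chosen below. Let $P_t$ be the smallest legitimate level after $t$ arrivals, with $P_0=0$. Every spam level is then at least $1-P_t$.

The adversary keeps a number $p$ and its own *shadow levels* $z_u$, all initially $0$. Whenever $p$ moves, shadow levels are raised just enough to keep $z_u\ge p$ on legitimate vertices and $z_u\ge1-p$ on spam vertices.

For a parameter $a$, write $\mu=\mu_a$ and $\omega=\mu/(1+\mu)$, and let
$$\tilde g(y)=\beta+\eta-\int_y^1\mu\ \le\ g_a(y)-\eta.$$
The inequality holds because $g_a(1)\ge\beta+2\eta$. Define
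$$A=1+\sum_{u\text{ legit}}\tilde g(z_u)-\sum_{u\text{ spam}}z_u,\qquad B=1+\sum_{u\text{ spam}}\tilde g(z_u)-\sum_{u\text{ legit}}z_u,$$
$$V=\min\big\{A+\omega(p)(B-A),\ \ B+\omega(1-p)(A-B)\big\}.$$
By (2), $\omega$ is decreasing and $\omega(p)+\omega(1-p)<1$. So when $A\le B$, the first expression is the minimum and $V\ge A$. The case $A\ge B$ is symmetric.

*The adversary.* With $t$ vertices present, a round has two steps.

1. If $A<B$ and $p<P_t$, raise $p$ continuously until $A=B$ or $p=P_t$. If $A>B$ and $p>P_t$, lower $p$ in the same way.
2. If now $A\le B$ and $p\ge P_t$, add a spam vertex with shadow level $1-p$. Otherwise we have $A\ge B$ and $p\le P_t$; add a legitimate vertex with shadow level $p$.

Step 1 does not increase $V$. Suppose that $p$ is rising and carries $j$ legitimate vertices with it. Then $dA=j\mu(p)\,dp$ and $dB=-j\,dp$. These terms cancel in $V$, leaving $dV=\omega'(p)(B-A)\,dp\le0$. Lowering is symmetric.

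Next we compare shadow and true levels after step 1. Put $m_j=\max_{j\le r\le t}P_r$. If the $j$th vertex is legitimate, its shadow level is at most $m_{j-1}$ and its true level is at least $m_j$. The differences telescope, so the legitimate shadow levels sum to at most $H_L+1$. Likewise, the spam shadow levels sum to at most $H_S+1$. Since $\mu$ is decreasing, (4) gives
$$A\ge(\eta-\mu(p))L,\qquad B\ge(\eta-\mu(1-p))S. \tag{5}$$

Suppose that $V<0$ and step 2 adds a spam vertex. Then $A<0$, so (5) forces $\mu(p)>\eta$. By (1), the first expression in $V$ changes by
$$-(1-\omega(p))(1-p)+\omega(p)\tilde g(1-p)\le-\eta\,\omega(p)\le-\kappa,\qquad\kappa=\frac{\eta^2}{1+\eta}.$$
Adding a legitimate vertex is symmetric. Thus a round that starts with $V<0$ lowers $V$ by at least $\kappa$, and such a round implies $\mu_a(0)>\eta$.

*Moving the parameter.* As $a\to0$, we have $\int_0^1\mu_a\to1>\beta+\eta$. Choose $a_0$ with $\tilde g(0)<0$, and then choose $L_0$ so large that $V<0$ initially. As $a\to\infty$, we have $\mu_a(0)=1/g_a(1)\to0$. Choose $a_1>a_0$ with $\mu_{a_1}(0)\le\eta$.

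The functions $\tilde g$ and $\omega$ are smooth in $(a,y)$ on $[a_0,a_1]\times[0,1]$. So there is a constant $\Lambda$ such that, with $t$ vertices present, $V$ is $\Lambda t$-Lipschitz in $a$. Start with $a=a_0$. After each round, increase $a$ by $\kappa/(\Lambda t)$, where $t$ is the current number of vertices, stopping at $a_1$. Then $V$ stays negative. The harmonic series diverges, so $a$ reaches $a_1$. The next round implies $\mu_{a_1}(0)>\eta$, a contradiction. ∎

### 4.2 From Learners to Covers

*Proof of Theorem 4.1.* Each statement becomes weaker as $c$ grows, so we may treat them separately. Suppose that one of them fails for every $c$. For each $c$, fix $n\ge c$, $d$ and a learner that witness the failure. Put $m=\lceil n/\sqrt c\,\rceil$. As $c\to\infty$, we have $m\to\infty$, $m=o(n)$ and $n/c=o(m)$.

Take countably many legitimate and spam vertices, and let $\pi$ be a finite sequence of edges between the two kinds. We turn $\pi$ into random messages. Order the addresses uniformly at random. When a vertex first appears, give it the next $m$ addresses as its *group*, all carrying its label. For each edge in turn, send $cm$ messages, each from a sender drawn independently and uniformly from the two groups. For large $c$, the result is $n$-admissible.

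Let $y_i^c(\pi)$ be the expected fraction of group $i$ that has been misclassified, and let it be $0$ if $i$ has not appeared. These numbers do not decrease when $\pi$ is extended. We claim that, once edge $\{i,j\}$ has been processed,
$$y_i^c+y_j^c\ge1-o(1). \tag{6}$$

Fix the learner's random string and a time during this edge. The learner has at most $2^{n/c+1}$ possible states, and each defines a classifier on addresses. Each group is a uniformly random $m$-subset of the address space. For each classifier, compare the fraction of the group that it calls spam with the fraction of all addresses that it calls spam. Hoeffding's inequality for sampling without replacement [7] and a union bound show that the largest difference has expectation
$$O\Big(\sqrt{(n/c+1)/m}\Big)=o(1).$$
Whatever its state, the learner therefore calls nearly equal fractions of the two groups spam. The groups have opposite labels, so it errs on the next message with probability at least $1/2-o(1)$.

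On the other hand, each message comes from a previously misclassified sender with probability at most $(y_i^c+y_j^c)/2$. There are at most $2m$ other errors during this edge. Hence
$$cm\big(\tfrac12-o(1)\big)\le cm\,\frac{y_i^c+y_j^c}{2}+2m,$$
which proves (6).

There are countably many pairs $(\pi,i)$. Pass to a subsequence of $c$ along which every $y_i^c(\pi)$ converges. The limits form an online fractional cover, and its cost on $\pi$ is $\lim\mathbb E[\mathrm{loss}]/m$.

(a) If $\pi$ has $L$ legitimate and $S$ spam vertices, a constant tree gives $M_1\le m\min(L,S)$. The limiting cover thus costs at most $(\rho^*-\delta)\min(L,S)$. Presenting the edges of each arriving vertex consecutively contradicts Proposition 4.3.

(b) Let $U$ be a minimum vertex cover of $\pi$. During each edge, a one-leaf tree can choose its label so that it errs only on the group of an endpoint in $U$. Hence $M_{1,c}\le m|U|$ once $c\ge|\pi|$, and the limiting cover costs at most $(2-\delta)|U|$.

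This cover is told the side of each vertex, but that assumption can be removed. Give each vertex of an input graph a legitimate copy and a spam copy. Present each edge as the two edges between opposite copies of its endpoints, and assign each vertex the average level of its copies. The result is an online fractional cover. The minimum cover at most doubles and averaging halves the cost, so the ratio is still at most $2-\delta$. This contradicts Theorem 4.2. ∎

**Discussion and Implications.** The reduction explains why the two benchmarks differ. Within one leaf of a fixed tree, every legitimate sender conflicts with every spam sender, so a sender's conflicts with earlier senders are known when it first appears. A changing tree can serve two opposite groups correctly as long as they are active at different times. Their conflict may be revealed long after both have appeared, which is an edge arrival.

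## 5 Other Related Work

Luo and Schapire [9] refine the regret bounds for tree pruning, without a space constraint of this kind. The space needed for learning with experts is studied in [2, 10, 11, 12]. That work charges every round, and the difficulty comes from the number of experts. Under our loss, Theorem 4.1(a) gives a linear space bound with only two constant experts.

Ta and Vu [13] bound the space needed to output a good decision-tree split after reading a stream, whereas we charge for predictions made along the way. The edge-arrival bound [14] builds on the work of Assadi, Jiang and Xiang [1] on streaming matching.

## 6 Conclusion

When each sender counts once, a sublinear-space learner cannot match the best IPtree. On sequences fixed in advance, the optimal ratio is $\rho^*$ against a fixed tree, and it tends to $2$ as the tree is allowed more changes. For each fixed $Q>1$, our bounds place the ratio in $[\rho^*,2]$ but do not determine it. We have not optimized the powers of $d$ and $1/\epsilon$, evaluated the algorithms on traffic, or treated senders who react to the learner's predictions.
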